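# Two-edge connected spanning subgraphs of graphs with no prism minor: the integrality gap is 3/2

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $P(G)$ be the relaxation of the two-edge connected spanning subgraph polytope given by the cut constraints and the bounds $0\le x\le 1$. Let $P'(G)$ be obtained by dropping the upper bounds. Mahjoub observed that $P(G)$ may be fractional although $P'(G)$ is integral. We determine how much can be lost in this way. Over the graphs for which $P'(G)$ is integral, and for nonnegative weights, the supremum of the integrality gap of $P(G)$ is exactly $\frac32$. The upper bound holds for every graph with no prism minor, in an explicit form: if $x\in P(G)$, then $\min\{1,\frac32x\}$ is a convex combination of two-edge connected spanning subgraphs. On these graphs the bound extends to $k$-edge connectivity for all even $k$, with arbitrary integer bounds on the variables. For the 3-connected graphs with no prism minor, the exact constant is $\frac43$.

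Keywords: Two-edge connected graphs; Polyhedra; Integrality gap; Graph minors; Bidirected flows

## 1. Introduction and notation

All graphs are undirected, with at least two nodes and no loops. Parallel edges are allowed, and two of them form a cycle. For a graph $G=(V,E)$ and $\emptyset\ne S\subsetneq V$, the *cut* $\delta(S)$ consists of the edges between the *shores* $S$ and $V\setminus S$. Let $\operatorname{TECP}(G)$ be the convex hull of the incidence vectors of the two-edge connected spanning subgraphs of $G$. Its points satisfy

$$x(e)\ge 0\quad\text{for all } e\in E,\tag{1.1}$$

$$x(e)\le 1\quad\text{for all } e\in E,\tag{1.2}$$

$$x(\delta(S))\ge 2\quad\text{for all } \emptyset\ne S\subsetneq V.\tag{1.3}$$

As in Mahjoub [14], $P(G)$ denotes the polytope defined by (1.1)–(1.3), and $P'(G)$ the polyhedron defined by (1.1) and (1.3). For a two-edge connected graph $G$, let $\operatorname{gap}(G)$ be the least $\alpha$ such that

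$$\min\{wx: x\in \operatorname{TECP}(G)\}\le\alpha\,\min\{wx:x\in P(G)\}\quad\text{for all } w\ge0 .$$

Mahjoub [14] proved that $P(G)=\operatorname{TECP}(G)$ for series-parallel graphs. He also asked whether the integrality of $P'(G)$ implies that of $P(G)$, and showed that $K_4$ is a counterexample. His fractional point has value $\frac12$ on a triangle and $1$ elsewhere, so $\operatorname{gap}(K_4)\ge\frac43$. This leaves a quantitative question.

> If $P'(G)$ is integral, so that all fractionality is caused by the upper bounds, how large can $\operatorname{gap}(G)$ be?

We show that the supremum is $\frac32$, and that $K_4$ is a worst case among the 3-connected graphs of this kind.

The graphs in question are known. The *prism* consists of two disjoint triangles joined by a perfect matching. The *pyramid* is obtained from $K_4$ by subdividing once each of the three edges at one node. The following theorem is the blocking form of the main result of Conforti, Fiorini and Pashkovich, which is closely related to the earlier theorem of Fonlupt and Naddef [10].

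**Theorem 1.1** [4, Theorem 5 and Section 1.2]. *For a connected graph $G$, the polyhedron $P'(G)$ is integral if and only if $G$ has neither the prism nor the pyramid as a minor.*

Our upper bound needs only the exclusion of the prism. We prove that, for every graph $G$ with no prism minor,

$$x\in P(G)\quad\Longrightarrow\quad \min\{1,\tfrac32x\}\in \operatorname{TECP}(G),\tag{1.4}$$

where the minimum is taken coordinatewise.

Much of the work following [14] concerns exact descriptions. Barahona and Mahjoub [1] described $\operatorname{TECP}(G)$ for Halin graphs. Didi Biha and Mahjoub [5] treated $k$-edge connectivity on series-parallel graphs. Fonlupt and Mahjoub [9] characterized the graphs with $P(G)$ integral through their critical extreme points.

For arbitrary graphs, $\operatorname{gap}(G)\le2$ (see Jain [13]), and we know of no better constant. The best lower bound known to us is $\frac32$, due to Cheriyan, Karloff, Khandekar and Könemann [3]. It comes from *tree augmentation*, the case where the edges of a spanning tree have weight zero. In that case the factor $\frac43$ is known for half-integral points [2], the factor $\frac32$ is known when all nonzero coordinates are at least $\frac13$ [12], and a general bound below $2$ was recently announced [16]. The factor $\frac32$ has also been obtained for matching augmentation [17], and for points of $P(G)$ with all coordinates at most $\frac23$ [11]. These results restrict the weights or the fractional point, whereas (1.4) restricts neither. We also observe that $P'(G)$ is integral for the examples of [3]. To our knowledge, the gap had not been determined for any minor-closed class containing those examples.

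In Section 2 we state the main theorem and reduce it to graphs without two disjoint cycles. The key is a stronger statement, in which one edge gets no increase and may even be decreased. In Section 3 we prove this statement by means of a bidirected flow formulation, and we also obtain the constant $\frac43$. In Section 4 we show that $\frac32$ is best possible.

We close this section with some notation. We write $x(F)=\sum_{e\in F}x(e)$ and $\langle t\rangle=t-\lfloor t\rfloor$. Functions of a real variable are applied to vectors coordinatewise. The subgraph induced by $S$ is $G(S)$. Disjoint cycles are node-disjoint cycles. A graph is *3-connected* if its underlying simple graph is. Unless stated otherwise, $k=2q$ is a positive even integer, and

$$P'_k(G)=\{x\in\mathbb R^E_+ : x(\delta(S))\ge k\ \text{ for all }\emptyset\ne S\subsetneq V\}.$$

A *rounding* of $z\in\mathbb R_+^E$ is a random integer vector $Z$ with mean $z$ such that $Z\in P'_k(G)$ and $\lfloor z\rfloor\le Z\le\lceil z\rceil$ always hold. If one exists, $z$ is *roundable*. Note that the distribution of a single coordinate $Z(e)$ is determined by $z(e)$.

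## 2. The polytope $P(G)$ of a graph with no prism minor

Put $g(t)=\min\{\frac12\langle t\rangle,\,1-\langle t\rangle\}$, a multiple of Gomory's mixed-integer function. Define

$$\varphi(t)=\begin{cases}t+g(t)&\text{for } 0\le t\le q,\\ t&\text{for } t\ge q,\end{cases}\qquad\qquad \psi(t)=k-\varphi(k-t)\quad\text{for }0\le t\le k.$$

For $0\le t\le1$ we have $\varphi(t)=\min\{1,\frac32t\}$.

**Lemma 2.1.** (i) *The function $\varphi$ is nondecreasing and subadditive, and $t\le\varphi(t)\le\min\{\lceil t\rceil,\,t+\frac12\langle t\rangle\}$. The function $\psi$ is nondecreasing and satisfies $0\le\psi(t)\le t$. Moreover, $\psi(t)=t$ for $t\le q$.*

(ii) *If $z$ is roundable and $z'\ge z$, then $z'$ is roundable.*

**Proof.** (i) Only subadditivity needs an argument. We have $g(t)=\min_{n\in\mathbb Z}h(t-n)$, where $h(s)=\max\{s/2,-s\}$. Since $h$ is subadditive, so is $g$. This gives $\varphi(s+t)\le\varphi(s)+\varphi(t)$ when $s+t\le q$. Otherwise $\varphi(s+t)=s+t\le\varphi(s)+\varphi(t)$.

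(ii) It suffices to treat vectors that differ in one coordinate $e$, with $n\le z(e)<z'(e)\le n+1$ for an integer $n$. Take a rounding $Z$ of $z$. Independently, with probability $(z'(e)-z(e))/(n+1-z(e))$, reset $Z(e)$ to $n+1$. The result is a rounding of $z'$. $\square$

**Theorem 2.2.** *Let $G$ have no prism minor and let $k$ be even. Then $\varphi(x)$ is roundable for every $x\in P'_k(G)$.*

We prove a stronger statement. Given $e_0\in E$ and $x\in P'_k(G)$ with $x(e_0)\le k$, let

$$x^{e_0}(e)=\begin{cases}\psi(x(e))&\text{for } e=e_0,\\ \varphi(x(e))&\text{for } e\ne e_0.\end{cases}$$

Call $G$ *good* if $x^{e_0}$ is roundable for all such $e_0$ and $x$. In the induction, $e_0$ stands for the part of the graph beyond a 2-node cutset. Its value is lowered by exactly the amount that this other part expects to gain. Theorem 3.1, whose proof uses only Lemma 2.1 from this section, states that graphs without two disjoint cycles are good.

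**Proof of Theorem 2.2.** It is enough to show that $G$ is good. Indeed, replacing $x(e_0)$ by $\min\{k,x(e_0)\}$ gives a point $\bar x\in P'_k(G)$ with $\bar x^{e_0}\le\varphi(x)$, and Lemma 2.1(ii) applies.

Suppose that some graph with no prism minor is not good. Choose such a graph $G$ with the fewest edges, and let $x^{e_0}$ be a vector that is not roundable. Since $P'_k(G)\neq\emptyset$, the graph $G$ is connected.

**Claim 1.** *$G$ has no cut node.*

*Proof of Claim 1.* Otherwise $G$ is the union of two smaller graphs $G_1,G_2$ with exactly one common node, and both are good. A vector lies in $P'_k(G)$ if and only if its restrictions lie in $P'_k(G_1)$ and $P'_k(G_2)$. Both restrictions of $x^{e_0}$ are roundable: for the graph not containing $e_0$, use the first paragraph of the proof. Rounding them independently gives a contradiction. $\square$

**Claim 2.** *$G$ is not the union of two edge-disjoint subgraphs $G_1,G_2$, each with at least two edges, that have exactly two nodes in common.*

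*Proof of Claim 2.* Suppose it is. Let $u,v$ be the common nodes, and let $e_0$ belong to $G_1$. Let $H_i$ be $G_i$ with a new edge $f_i=uv$. By Claim 1, each $G_i$ contains a path from $u$ to $v$. Hence $H_1$ and $H_2$ are minors of $G$ with fewer edges, and so they are good.

Let $\mu$ be the least $x$-value of a cut of $G_2$ separating $u$ from $v$, and put $\lambda=\min\{k,\mu\}$. Let $x_i$ agree with $x$ on $G_i$, and set

$$x_1(f_1)=\lambda,\qquad x_2(f_2)=k-\lambda .$$

We check that $x_i\in P'_k(H_i)$. A cut of $H_i$ that does not separate $u$ from $v$ is a cut of $G$. A cut of $H_2$ that separates them has value at least $\mu+k-\lambda\ge k$. A cut of $H_1$ that separates them contains $f_1$. If $\lambda=k$ this suffices. If $\lambda=\mu$, we replace $f_1$ by a cut of $G_2$ attaining $\mu$ and obtain a cut of $G$ with the same value.

Take roundings $Z_1$ of $x_1^{e_0}$ and $Z_2$ of $x_2^{f_2}$. The means of $Z_1(f_1)$ and $Z_2(f_2)$ are $\varphi(\lambda)$ and $\psi(k-\lambda)=k-\varphi(\lambda)$. Thus $Z_1(f_1)$ and $k-Z_2(f_2)$ have the same distribution. We may therefore couple $Z_1$ and $Z_2$ so that

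$$Z_1(f_1)+Z_2(f_2)=k$$

always holds. Let $Z$ agree with $Z_i$ on $G_i$. A cut of $G$ separating $u$ from $v$ has $Z$-value at least $(k-Z_1(f_1))+(k-Z_2(f_2))=k$. Any other cut of $G$ contains a cut of $H_1$ or $H_2$ that avoids the new edge. Hence $Z$ is a rounding of $x^{e_0}$, a contradiction. $\square$

By Theorem 3.1, $G$ has two disjoint cycles, and so it has at least four nodes. Claims 1 and 2 now show that $G$ is simple and 3-connected. By Menger's theorem, the two cycles are joined by three disjoint paths. As in Dirac [6], this gives a prism minor, a contradiction. $\square$

**Corollary 2.3.** *Let $G$ have no prism minor.*

(i) *Implication (1.4) holds. If $G$ is two-edge connected, then $\operatorname{gap}(G)\le\frac32$.*

(ii) *Let $k$ be even, let $0\le l\le c$ be integer vectors, and let $w\ge0$. For every $x\in P'_k(G)$ with $l\le x\le c$, there is an integer $Z\in P'_k(G)$ with $l\le Z\le c$ and $w(Z-l)\le\frac32\,w(x-l)$.*

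**Proof.** A rounding of $\varphi(x)$ lies between $\lfloor x\rfloor$ and $\lceil x\rceil$. Also $\varphi(x)-x\le\frac12\langle x\rangle\le\frac12(x-l)$. This proves (ii). For (i), take $k=2$, $l=0$ and $c=1$. $\square$

## 3. Graphs without two disjoint cycles

**Theorem 3.1.** *For every even $k$, a graph without two disjoint cycles is good.*

We use the description of bidirected flow polyhedra due to Edmonds and Johnson, in the following form.

**Theorem 3.2** ([7]; see [15, Chapter 36]). *Consider a system $s_v(\xi)\ge0$, $v\in N$. Assume that each $s_v$ is affine, with coefficients in $\{0,\pm1\}$ and an integer constant term, and that each variable occurs in at most two of the $s_v$. For $U\subseteq N$, let $\partial U$ be the set of variables that occur in exactly one $s_v$ with $v\in U$. Let $\xi^*$ be a solution such that*

$$\sum_{v\in U}s_v(\xi^*)+\sum_{j\in\partial U}|\xi^*_j-m_j|\ \ge\ 1\tag{3.1}$$

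*for every $U\subseteq N$ and every integer vector $m$ with $\sum_{v\in U}s_v(m)$ odd. Then $\xi^*$ is a convex combination of integer solutions lying between $\lfloor\xi^*\rfloor$ and $\lceil\xi^*\rceil$.*

The usual blossom inequalities are the cases of (3.1) in which each $m_j$ is one of the two bounds. Fiorini, Groß, Könemann and Sanità [8] used a related bidirected structure for tree augmentation with only cross-links and up-links. The system below plays a similar role here.

### 3.1. A bidirected formulation

Let $G$ have no two disjoint cycles. Let $x\in P'_k(G)$ with $x(e_0)\le k$, and put $z=x^{e_0}$. Set

$$K=\{e:x(e)>q\},\qquad L=E\setminus K,\qquad \delta_L(S)=\delta(S)\cap L .$$

We first normalize $x$. If $K$ contains a cycle, we lower $x$ to $q$ on that cycle. A cut meeting the cycle meets it at least twice, so $x$ stays in $P'_k(G)$. By Lemma 2.1, it suffices to treat the lowered vector. Hence we may assume that $K$ is a forest.

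Next, if $e\in L\setminus\{e_0\}$ and $\langle x(e)\rangle\ge\frac23$, we raise $x(e)$ to $\lceil x(e)\rceil$. This changes neither $z$ nor $K$. Hence we may assume that

$$z(e)=x(e)+\tfrac12\langle x(e)\rangle\quad\text{for all } e\in L\setminus\{e_0\}.\tag{3.2}$$

If $e_0\in L$, then $z(e_0)=x(e_0)$.

We call the node sets of the components of $(V,K)$ *trees*, and we choose a root in each. For a nonroot node $v$, let $e_v$ be the edge of $K$ joining $v$ to its parent. Let $T_v$ consist of $v$ and its descendants. The roots are chosen so that the following holds.

- **(R1)** If $V$ is the only tree, then $G(T_v)$ is acyclic for every nonroot $v$.
- **(R2)** If there are several trees, then $x(\delta(T)\cap\delta(T\setminus T_v))\ge q$ for every tree $T$ and every nonroot $v\in T$.

To find such roots, note that every edge of $K$ splits its tree into two sides. For (R1), at least one side induces an acyclic subgraph of $G$, and we direct the edge away from such a side. For (R2), at least one side is incident with half or more of the value $x(\delta(T))\ge k$, and we direct the edge towards such a side. In both cases we take a sink as the root. The property then holds for the children of the root, and it passes to their descendants.

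Let $N$ be the set of nonroot nodes in case (R1), and let $N=V$ in case (R2). We introduce variables $\xi=(y,p)$, with one $y(e)$ for each $e\in L$ and one $p(v)$ for each nonroot $v$. For a root $v$, the symbol $p(v)$ denotes the constant $k$.

Suppose that $C\subseteq N$ induces a connected subgraph of $(V,K)$. Let $t(C)$ be its node closest to the root, and let $B(C)$ be the set of nodes outside $C$ whose parent is in $C$. Define

$$s_C(y,p)=y(\delta_L(C))+p(B(C))-p(t(C)),$$

and write $s_v$ for $s_{\{v\}}$. If $L(C)$ is the set of edges of $L$ with both ends in $C$, then

$$\sum_{v\in C}s_v=s_C+2y(L(C)).\tag{3.3}$$

Our system is

$$s_v(y,p)\ge0\quad\text{for all } v\in N.\tag{3.4}$$

It has the form required in Theorem 3.2.

**Claim 1.** *Let $(y,p)$ satisfy (3.4), with all variables in $[0,q]$. Put $X(e)=y(e)$ for $e\in L$ and $X(e_v)=k-p(v)$ for nonroot $v$. Then $X\in P'_k(G)$.*

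*Proof of Claim 1.* Consider case (R1). A cut with two or more edges of $K$ has value at least $2q=k$. Every other cut is of the form $\delta(T_v)$. Since $L(T_v)=\emptyset$, (3.3) gives $y(\delta_L(T_v))\ge p(v)$. Thus $X(\delta(T_v))\ge k$.

Now consider case (R2). Every cut has a shore that induces a forest. Passing to a component of that forest, we need only treat cuts $\delta(S)$ with $G(S)$ connected and acyclic. Let each $e\in L$ give $y(e)$ to both of its ends. Let each $e_v$ give $k-p(v)$ to $v$ and $p(v)$ to the parent of $v$. Then (3.4) says that every node receives at least $k$. Every edge $e$ gives at most $k$ in total, and at most $X(e)$ to either end. Hence

$$k|S|\le k(|S|-1)+X(\delta(S)).\qquad\square$$

For nonroot $v$, put

$$p^0(v)=\min\{q,\ x(\delta_L(T_v))\},$$

and let $\xi^0=(x|_L,p^0)$. Since $x(e_v)>q$ and $x(\delta(T_v))\ge k$, we have

$$x(e_v)\ge k-p^0(v).\tag{3.5}$$

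**Claim 2.** *We have $s_C(\xi^0)\ge0$ for every $C\subseteq N$ that is connected in $(V,K)$.*

*Proof of Claim 2.* Let $t=t(C)$ and $B_1=\{v\in B(C):p^0(v)=q\}$. Let $C^+$ be the union of $C$ and the sets $T_v$ with $v\in B(C)\setminus B_1$. Then

$$x(\delta_L(C))+p^0(B(C))\ \ge\ x(\delta_L(C^+))+q|B_1|.$$

If $t$ is not a root, the right-hand side is at least $p^0(t)$, because either $B_1\neq\emptyset$ or $C^+=T_t$.

If $t$ is the root of a tree $T$, we are in case (R2), and the right-hand side must be shown to be at least $k$. This is clear when $|B_1|\ge2$. When $B_1=\{v\}$, we have $C^+=T\setminus T_v$, and (R2) applies. When $B_1=\emptyset$, we have $C^+=T$, and $x(\delta_L(T))=x(\delta(T))\ge k$. $\square$

**Claim 3.** *If $v$ is not a root and $p^0(v)<q$, then $L(T_v)=\emptyset$.*

*Proof of Claim 3.* In case (R1) this is immediate. In case (R2), suppose that $L(T_v)\neq\emptyset$. Then $G(T_v)$ contains a cycle, so $G(V\setminus T_v)$ is a forest. Let $T$ be the tree containing $v$, and let $S_1,\dots,S_n$ be the other trees. The $n+1$ sets $T\setminus T_v,S_1,\dots,S_n$ are connected and partition this forest. Hence at most $n$ edges run between them. These edges lie in $L$, so each has value at most $q$. By (R2),

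$$x(\delta_L(T_v))\ \ge\ x(\delta_L(T\setminus T_v))+\sum_{i=1}^n x(\delta(S_i))-2nq\ \ge\ q .$$

This contradicts $p^0(v)<q$. $\square$

### 3.2. The parity constraints

**Proof of Theorem 3.1.** If $e_0=e_{v_0}\in K$ and $p^0(v_0)<q$, let $D=T_{v_0}$. Otherwise let $D=\emptyset$. By Claim 3, no edge of $L$ has both ends in $D$. Put

$$p^*(v)=\begin{cases}\varphi(p^0(v))&\text{for } v\in D,\\ p^0(v)&\text{for } v\notin D,\end{cases}\qquad\qquad \xi^*=(z|_L,p^*).$$

Then $\xi^*\ge\xi^0$, and all coordinates of $\xi^*$ lie in $[0,q]$.

The vector $\xi^*$ satisfies (3.4). For $v\in N\setminus D$ we have $s_v(\xi^*)\ge s_v(\xi^0)\ge0$. For $v\in D$, the function $\varphi$ has been applied to every variable of $s_v$. So $s_v(\xi^*)\ge0$ follows from $s_v(\xi^0)\ge0$, because $\varphi$ is nondecreasing and subadditive.

Moreover, $k-p^*(v)\le z(e_v)$ for every nonroot $v$. For $e_v\ne e_0$ this follows from (3.5). For $e_v=e_0$, (3.5) gives

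$$z(e_0)=k-\varphi(k-x(e_0))\ \ge\ k-\varphi(p^0(v))=k-p^*(v),$$

where we use $\varphi(q)=q$ if $p^0(v)=q$.

It therefore suffices to verify (3.1). Indeed, Theorem 3.2 and Claim 1 then show that the vector equal to $z$ on $L$ and to $k-p^*(v)$ on each $e_v$ is roundable. By Lemma 2.1(ii), so is $z$.

Fix $U\subseteq N$ and an integer vector $m$ with $\sum_{v\in U}s_v(m)$ odd. Let $\Lambda$ be the left-hand side of (3.1). Let $C_1,\dots,C_n$ be the components of the subgraph of $(V,K)$ induced by $U$. Let $I$ be the set of edges of $L$ joining two different sets $C_i$, and put

$$I_i=I\cap\delta(C_i),\qquad \alpha_i=\sum_{e\in I_i}\langle x(e)\rangle .$$

Let $\partial_i$ be the set of variables of $s_{C_i}$ other than the $y(e)$ with $e\in I_i$. The sets $\partial_i$ partition $\partial U$. By (3.3),

$$\Lambda\ \ge\ \sum_{i=1}^n\Lambda_i,\qquad\text{where}\quad \Lambda_i=s_{C_i}(\xi^*)+\sum_{j\in\partial_i}|\xi^*_j-m_j| .$$

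Obtain $m'$ from $m$ by setting the coordinate $y(e)$ to $\lfloor x(e)\rfloor$ for each $e\in I$. Put $r_i=-s_{C_i}(m')$. Each edge of $I$ occurs in exactly two of the $s_{C_i}$. Together with (3.3), this shows that

$$r_1+\dots+r_n\ \text{ is odd}.\tag{3.6}$$

Call $i$ *special* if $t(C_i)\in D$, and *ordinary* otherwise. If $i$ is special, then $C_i\subseteq D$. Thus no edge of $I$ joins two sets with special indices.

**Claim 4.** *If $i$ is ordinary, then*

$$\Lambda_i\ \ge\ |\alpha_i-r_i|+\tfrac12\sum_{e\in I_i\setminus\{e_0\}}\langle x(e)\rangle .$$

*If $i$ is special, then $\Lambda_i\ge|\frac32\alpha_i-r_i|$.*

*Proof of Claim 4.* With signs given by the coefficients of $s_{C_i}$, we have

$$s_{C_i}(\xi^0)=\alpha_i-r_i+\sum_{j\in\partial_i}\pm(\xi^0_j-m_j).$$

The left-hand side is nonnegative by Claim 2. Hence

$$s_{C_i}(\xi^0)+\sum_{j\in\partial_i}|\xi^0_j-m_j|\ \ge\ |\alpha_i-r_i|.\tag{3.7}$$

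Let $i$ be ordinary. The only variable that can have a negative coefficient in $s_{C_i}$ is $p(t(C_i))$, and it has the same value in $\xi^*$ and $\xi^0$. By (3.2),

$$s_{C_i}(\xi^*)=s_{C_i}(\xi^0)+\tfrac12\sum_{e\in I_i\setminus\{e_0\}}\langle x(e)\rangle+\sum_{j\in\partial_i}|\xi^*_j-\xi^0_j| .$$

The first assertion now follows from (3.7) and the triangle inequality.

Let $i$ be special. Then $L(C_i)=\emptyset$, so $s_{C_i}(\xi^*)\ge0$ by (3.3). Also $e_0\in K$, so $z(e)=\lfloor x(e)\rfloor+\frac32\langle x(e)\rangle$ for all $e\in I_i$. The derivation of (3.7), with $\xi^*$ in place of $\xi^0$, gives the second assertion. $\square$

Suppose that $\Lambda<1$. Since $\alpha_i\ge0$ and the $r_i$ are integers, Claim 4 implies that $r_i\ge0$ for all $i$.

*Case 1: $e_0\notin I$.* Let $R$ and $A$ be the sums of the $r_i$ and of the $\alpha_i$ over the ordinary indices. Let $R'$ and $A'$ be the corresponding sums over the special indices. Every edge of $I$ has an end in a set with an ordinary index, so $A'\le A$.

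For ordinary $i$ we have $\Lambda_i\ge|\alpha_i-r_i|+\frac12\alpha_i\ge\frac12r_i$. Hence $R\le1$.

We also have $\Lambda_i\ge\frac32\alpha_i-r_i$ for ordinary $i$, and $\Lambda_i\ge r_i-\frac32\alpha_i$ for special $i$. Summing gives

$$1>\Lambda\ge\tfrac32(A-A')+R'-R\ge R'-R .$$

So $R'\le R\le 1$, and (3.6) forces $R=1$ and $R'=0$. Thus one ordinary index $j$ has $r_j=1$, and all other $r_i$ are zero. By Claim 4,

$$\Lambda\ \ge\ 1-\alpha_j+\sum_{i\ne j}\alpha_i\ \ge\ 1,\tag{3.8}$$

since every edge of $I_j$ belongs to another $I_i$. This is a contradiction.

*Case 2: $e_0\in I$.* Then $D=\emptyset$, and all indices are ordinary. We may assume that $e_0$ joins $C_1$ and $C_2$. Let $Y=\sum_{e\in I\setminus\{e_0\}}\langle x(e)\rangle$. By Claim 4,

$$\Lambda\ge Y+\sum_{i=1}^n|\alpha_i-r_i| .$$

If $r_j\ge1$ for some $j\ge3$, then $\Lambda\ge Y+1-\alpha_j\ge1$, because $\alpha_j\le Y$. Otherwise $r_1+r_2$ is odd, and we may assume that $r_1\ge r_2+1$. The edge $e_0$ contributes equally to $\alpha_1$ and $\alpha_2$, so $\alpha_1-\alpha_2\le Y$. Therefore

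$$\Lambda\ge Y+(r_1-\alpha_1)+(\alpha_2-r_2)\ge1 .$$

This contradiction proves (3.1), and with it the theorem. $\square$

### 3.3. Three-connected graphs

When there are no 2-node cutsets, no distinguished edge is needed and a smaller increase suffices. Define $\tilde\varphi$ as $\varphi$, but with $\min\{\frac13\langle t\rangle,1-\langle t\rangle\}$ in place of $g(t)$. It is nondecreasing and subadditive, by the proof of Lemma 2.1.

**Theorem 3.3.** *Let $G$ be 3-connected with no prism minor, and let $k$ be even. Then $\tilde\varphi(x)$ is roundable for every $x\in P'_k(G)$. In particular $\operatorname{gap}(G)\le\frac43$, with equality for $G=K_4$.*

**Proof.** Suppose first that $G$ is simple. By Menger's theorem it has no two disjoint cycles. We repeat Sections 3.1 and 3.2 with $z=\tilde\varphi(x)$, with no edge $e_0$, and with $D=\emptyset$. In the normalization, the threshold $\frac23$ becomes $\frac34$, and the coefficient $\frac12$ in (3.2) becomes $\frac13$. Claim 4 then reads

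$$\Lambda_i\ge|\alpha_i-r_i|+\tfrac13\alpha_i\ge\tfrac13r_i .$$

If $\Lambda<1$, the $r_i$ are nonnegative and their sum is at most $2$. By (3.6) the sum is $1$, and (3.8) gives a contradiction.

In general, put $z=\tilde\varphi(x)$ and replace each parallel class $F$ by one edge of value $x(F)$. By subadditivity, $\tilde\varphi(x(F))\le z(F)$. So the vector $(z(F))_F$ has a rounding in the simple graph, by the first part and Lemma 2.1(ii).

For each $F$, total unimodularity shows that $z|_F$ is the mean of a random integer vector between $\lfloor z|_F\rfloor$ and $\lceil z|_F\rceil$ whose sum is always $\lfloor z(F)\rfloor$ or $\lceil z(F)\rceil$. This sum has the same distribution as the coordinate $F$ of the rounding above. Coupling the two, for every $F$, gives a rounding of $z$.

For $k=2$ and $x\in P(G)$ we have $\tilde\varphi(x)=\min\{1,\frac43x\}$, so $\operatorname{gap}(G)\le\frac43$. Mahjoub's point shows that $K_4$ attains this value, with weight $1$ on a triangle and $0$ elsewhere. $\square$

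## 4. Tightness of the bound

The lower bound comes from the tree augmentation examples of Cheriyan, Karloff, Khandekar and Könemann [3]. We write them as chains of copies of $K_4$, which makes it easy to see that $P'(G)$ is integral. For completeness we also verify the ratio.

For $n\ge1$, the graph $G_n$ has nodes $a_i,b_i$ for $0\le i\le n$. We call $i$ the *level* of $a_i$ and $b_i$. The *tree edges* are

$$a_0b_0,\qquad a_{i-1}a_i,\quad a_{i-1}b_i\quad(1\le i\le n),$$

and they form a spanning tree. The remaining edges, called *links*, are

$$f_i=b_{i-1}a_i,\quad f_i'=b_{i-1}b_i\quad(1\le i\le n),\qquad a_nb_n .$$

Thus $G_1=K_4$, and $G_{n+1}$ arises from $G_n$ by replacing $a_nb_n$ with a copy of $K_4$ minus an edge. In particular, $G_n$ is planar. Let $G_{n,k}$ be obtained by replacing each tree edge with $k-1$ parallel edges, so that $G_{n,2}=G_n$.

**Theorem 4.1.** *Let $k$ be even. The polyhedron $P'(G_{n,k})$ is integral. With weight $1$ on the links and $0$ elsewhere, there is a point of $P'_k(G_{n,k})\cap[0,1]^E$ of weight $\frac23n+1$, while every $k$-edge connected spanning subgraph has weight at least $n+1$.*

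**Proof.** The prism and the pyramid are simple and have maximum degree three. By Theorem 1.1, it suffices for the first assertion to show that $G_n$ contains no subdivision of either graph.

In such a subdivision, any two nodes of degree three are joined by three internally disjoint paths. In $G_n$, the pair $\{a_j,b_j\}$ separates the levels below $j$ from those above $j$. Hence all nodes of degree three in the subdivision lie in one set $\{a_{i-1},b_{i-1},a_i,b_i\}$. This excludes the prism. A path between two of these four nodes, with nonempty interior outside the set, must join $a_{i-1}$ to $b_{i-1}$ or $a_i$ to $b_i$. This excludes the pyramid.

Put $F_i=\{f_i,f'_i\}$ for $1\le i\le n$, and $F_{n+1}=\{a_nb_n\}$. The sets of links in the fundamental cuts of the spanning tree are

$$F_1,\qquad \{f_i\}\cup F_{i+1},\quad \{f'_i\}\cup F_{i+1}\quad(1\le i\le n).\tag{4.1}$$

Every other cut contains at least $2(k-1)\ge k$ copies of tree edges. Let $x$ be $1$ on these copies, $\frac23$ on $f_1$ and $a_nb_n$, and $\frac13$ on the other links. Each set in (4.1) has value at least $1$, so $x$ is feasible. Its weight is $\frac23n+1$.

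A $k$-edge connected spanning subgraph meets every set in (4.1). Let $d_i$ be the number of its links in $F_i$. Then $d_1\ge1$, and $d_{i+1}=0$ implies $d_i=2$. Hence $d_1+\dots+d_{n+1}\ge n+1$. $\square$

Theorem 1.1, Corollary 2.3 and Theorem 4.1 now answer the question of Section 1.

**Corollary 4.2.** *The supremum of $\operatorname{gap}(G)$ over the two-edge connected graphs with $P'(G)$ integral is $\frac32$. The same holds over the two-edge connected graphs with no prism minor. The constant $\frac32$ in Corollary 2.3(ii) is best possible for every even $k$.*

**Remark 4.3.** The integrality of $P'(G)$ bounds the gap of $P(G)$, but not the denominators of its extreme points. In $G_n$, give the tree edges value $1$ and require each set in (4.1) to have value exactly $1$. The unique solution has $x(f_i)=x(f_i')=t_i$ and $x(a_nb_n)=1-t_n$, where $t_1=\frac12$ and $t_{i+1}=\frac12(1-t_i)$. It is an extreme point of $P(G_n)$, and $t_n$ has denominator $2^n$. Since $t_2=\frac14$, for $n\ge2$ this point is neither half-integral nor bounded below by $\frac13$ on its support.

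**Remark 4.4.** The parity assumption on $k$ is necessary, even for series-parallel graphs. For odd $k$, take a cycle of $n$ edges of weight $1$, and add $(k-1)/2$ edges of weight $0$ in parallel with each. The point with value $\frac12$ on the cycle and $1$ elsewhere is feasible and has weight $n/2$. Every $k$-edge connected spanning subgraph has weight at least $n-1$.

We do not know whether (1.4) holds for all graphs. Claims 1 and 2 of Section 2 apply in any minor-closed class, so it would suffice to show that every simple 3-connected graph is good for $k=2$.

## References

[1] F. Barahona and A.R. Mahjoub, "On two-connected subgraph polytopes," *Discrete Mathematics* 147 (1995) 19–34.

[2] J. Cheriyan, T. Jordán and R. Ravi, "On 2-coverings and 2-packings of laminar families," in: *Algorithms – ESA '99*, Lecture Notes in Computer Science 1643 (Springer, Berlin, 1999) pp. 510–520.

[3] J. Cheriyan, H. Karloff, R. Khandekar and J. Könemann, "On the integrality ratio for tree augmentation," *Operations Research Letters* 36 (2008) 399–401.

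[4] M. Conforti, S. Fiorini and K. Pashkovich, "Cut dominants and forbidden minors," *SIAM Journal on Discrete Mathematics* 30 (2016) 1571–1589. Numbering as in arXiv:1502.07714.

[5] M. Didi Biha and A.R. Mahjoub, "$k$-edge connected polyhedra on series-parallel graphs," *Operations Research Letters* 19 (1996) 71–78.

[6] G.A. Dirac, "Some results concerning the structure of graphs," *Canadian Mathematical Bulletin* 6 (1963) 183–210.

[7] J. Edmonds and E.L. Johnson, "Matching: a well-solved class of integer linear programs," in: *Combinatorial Structures and Their Applications* (Gordon and Breach, New York, 1970) pp. 89–92.

[8] S. Fiorini, M. Groß, J. Könemann and L. Sanità, "Approximating weighted tree augmentation via Chvátal–Gomory cuts," in: *Proceedings of the 29th ACM–SIAM Symposium on Discrete Algorithms* (2018) pp. 817–831.

[9] J. Fonlupt and A.R. Mahjoub, "Critical extreme points of the 2-edge connected spanning subgraph polytope," *Mathematical Programming* 105 (2006) 289–310.

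[10] J. Fonlupt and D. Naddef, "The traveling salesman problem in graphs with some excluded minors," *Mathematical Programming* 53 (1992) 147–172.

[11] C.-H. Fu, N. Klein and Z.K. Koh, "From fractional 3-edge-connectivity to 2-edge-connectivity," arXiv:2612.04536 (2026).

[12] J. Iglesias and R. Ravi, "Coloring down: 3/2-approximation for special cases of the weighted tree augmentation problem," arXiv:1707.05240 (2017).

[13] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem," *Combinatorica* 21 (2001) 39–60.

[14] A.R. Mahjoub, "Two-edge connected spanning subgraphs and polyhedra," *Mathematical Programming* 64 (1994) 199–208.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin, 2003).

[16] "The cut LP for weighted tree augmentation has integrality gap below two," preprint, arXiv:2612.37529 (2026).

[17] "A 3/2-approximation for matching augmentation relative to the cut LP," preprint, arXiv:2612.37593 (2026).
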